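# LOWER BOUNDS FOR THE ACTUAL ROUNDING ERRORS OF THE CHEBYSHEV METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove lower bounds on the limiting accuracy of the Chebyshev method $T[a,b]$ which hold for individual runs in binary floating point arithmetic with rounding to nearest. The rounding errors are neither chosen by an adversary nor assumed random. Let $\kappa=b/a$ be large and $\zeta\kappa$ small, where $\zeta$ is the unit roundoff. Suppose that the components of the solution are nonzero and not very close to powers of two, and that the initial error exceeds the limiting error.

For the extrapolation form of the method, every such run on every matrix satisfies $E\ge\sqrt\kappa/8-5/2$ and $E(2R+1)\ge\kappa/1024$. Here $E$ and $R$ are the upper limits of the error and of the scaled computed residual, measured componentwise in units in the last place of the solution. The constant $1/8$ and the order of the second bound are best possible. For the cyclic Chebyshev method and SOR on positive definite matrices with unit diagonal, the limiting backward error of every such run has exact order $\zeta/(2-\omega)$ as $\omega\to2$, up to factors depending on the dimension and the spread of the solution components.

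For the residual form analyzed by Woźniakowski we obtain lower bounds under an arithmetic condition on $a+b$, and we show that his bounds of order $\zeta\kappa$ are actually attained.

## 1. INTRODUCTION

Let $Ax+g=0$ be a positive definite system with solution $\alpha$, and let $\kappa=b/a$, where $[a,b]$ encloses the spectrum. Woźniakowski (1975) proved that the Chebyshev method has limiting relative error and backward error at most of order $\zeta\kappa$. A method is called well-behaved if its limiting backward error is of order $\zeta$. His evidence that the two bounds are sharp consists of hypothetical choices of the rounding errors and of numerical tests. He also observed that favorable rounding errors could give a smaller error, or a well-behaved run.

We ask how favorable the errors committed by a computer can be. The usual model $fl(x\circ y)=(x\circ y)(1+\varepsilon)$ cannot answer this, since it allows every $\varepsilon$ to vanish. The analyses of this and related iterations by Golub (1962), Lynn (1964), Woźniakowski (1978), Higham and Knight (1993), and Gutknecht and Röllin (2002) give upper bounds, statistical estimates and experiments. Exact rounding examples, such as those of Sinha (2026) for steepest descent and Krylov methods, concern specially built data. We know of no earlier lower bound for the Chebyshev method or SOR which holds run by run for arbitrary matrices.

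The closest work is in the theory of digital filters. Jackson (1969) explained the limit cycles of a scalar second order fixed point filter by noting that rounding moves its poles onto the unit circle. Claasen, Mecklenbräuker and Peek (1973) distinguished the cycles which can be entered from outside from those which cannot. Exact reversibility of rounded two-step schemes is also used in molecular dynamics (Levesque and Verlet (1993)). We apply these ideas in any dimension, with variable coefficients, and with no information about the errors made in multiplying by $A$.

Section 2 describes the arithmetic and two forms of the method. In Section 3 we prove that short relaxation steps can be undone uniquely. Hence a run whose steps eventually stay short must return to its initial vector.

In Section 4 we deduce the two bounds in the abstract for the extrapolation form. The second says that the two favorable cases mentioned above exclude each other. If the components of $\alpha$ are comparable, a well-behaved run has error of the full order $\zeta\kappa$.

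Section 5 deals with the cyclic Chebyshev method and SOR. There the best and the worst backward errors have the same order in $2-\omega$.

Section 6 treats the residual form. We give lower bounds for the Laplace equation in odd dimension, and for general matrices with most values of $a+b$. We also exhibit a system on which both of Woźniakowski's bounds are attained with exact residuals.

In Section 7 we show that a small threshold in the update makes the mean of two consecutive iterates well-behaved.

Our lower bounds concern upper limits as $k\to\infty$, as do the definitions of stability and well-behavior. Except in Theorem 6.2, they do not say how often the large errors occur. We do not treat implementations with recursively updated residuals or with iterative refinement.

## 2. CHEBYSHEV METHOD IN FLOATING POINT ARITHMETIC

All data are real. Let $F$ be the set of binary floating point numbers with $t$ digits and unrestricted exponent, and let $\zeta=2^{-t}$. We write $rd$ for rounding to nearest, with any fixed rule for ties.

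A *binade* is an interval $\pm[2^e,2^{e+1}]$. The elements of $F$ in it are the multiples of its *spacing* $2^{e+1}\zeta$. For $2^e\le|x|<2^{e+1}$ put $u(x)=2^{e+1}\zeta$, so that $\zeta|x|<u(x)\le2\zeta|x|$.

We assume that all components of $\alpha$ are nonzero. Let $u_i=u(\alpha_i)$, let $I_i$ be the binade of spacing $u_i$ containing $\alpha_i$, and define

$$|x|_u=\max_i\frac{|x_i|}{u_i},\qquad \ell(\alpha)=\min_i\frac{\operatorname{dist}(\alpha_i,\partial I_i)}{u_i},\qquad \sigma=\frac{\min_i|\alpha_i|}{\max_i|\alpha_i|}.$$

Then

$$(2.1)\quad \zeta\sigma\|\alpha\|_\infty|x|_u\le\|x\|_\infty\le2\zeta\|\alpha\|_\infty|x|_u.$$

For a computed sequence $\{x_k\}$ we write

$$e_k=x_k-\alpha,\qquad E=\limsup_k|e_k|_u.$$

Our hypotheses will require $\ell(\alpha)$ to be large and, usually, $E<|e_0|_u$. Both are mild. Fix a system in which no $|\alpha_i|$ is a power of two, fix $x_0\ne\alpha$, and let $\zeta\to0$. Then $\ell(\alpha)$ and $|e_0|_u$ grow like $1/\zeta$, while $E$ stays bounded for a numerically stable method.

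For $0<a<b$ let

$$c=\frac{a+b}2,\qquad \kappa=\frac ba,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \eta=\frac4{\sqrt\kappa},$$

$$t_k=T_k\Big(\frac{b+a}{b-a}\Big)=\frac{\rho^k+\rho^{-k}}2,\qquad \omega_k=1+\frac{t_{k-1}}{t_{k+1}}.$$

The method $T[a,b]$ is defined by $x_1=x_0-(Ax_0+g)/c$ and

$$(2.2)\quad x_{k+1}=x_{k-1}+\omega_k\{x_k-(Ax_k+g)/c-x_{k-1}\},\qquad k\ge1.$$

We consider two implementations, with every displayed operation rounded.

**Algorithm 2.1** (extrapolation form, Golub and Varga (1961))

$$z_k:=\Phi(x_k),\qquad x_{k+1}:=x_{k-1}+\omega_k(z_k-x_{k-1}),\qquad x_1:=z_0.$$

**Algorithm 2.2** (residual form, Algorithm 5.1 of Woźniakowski (1975))

$$r_k:=r(x_k),\qquad x_{k+1}:=x_k+\{p_{k-1}(x_k-x_{k-1})-r_k\}/q_k,$$

where $q_k=c/\omega_k$ and $p_{k-1}=(\omega_k-1)q_k$ for $k\ge1$, and $q_0=c$, $p_{-1}=0$.

The routines $\Phi(x)$ and $r(x)$ are meant to approximate $x-(Ax+g)/c$ and $Ax+g$. Unless we say otherwise, they are *arbitrary fixed maps* from $F^n$ to $F^n$. They may use any order of summation, higher internal precision, or a preconditioner.

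Let the stored coefficients have relative errors at most $K_0\zeta$. Theorem 4.1 of Woźniakowski (1975) shows how to achieve this with an absolute constant $K_0$. The numbers $a$ and $b$ need not belong to $F$. For the Chebyshev method we always assume

$$(2.3)\quad \kappa\ge1600,\qquad (K_0+2)\zeta\kappa\le1/10.$$

Thus $\eta\le1/10$. The numbers $\omega_k$ decrease to $1+\rho^2$. Since $t_2\ge1+8/\kappa$ and $\eta-(1-\rho^2)\ge8/(\sqrt\kappa+1)^2$, we have

$$(2.4)\quad 7/\kappa\le2-\omega_k\le\eta-7/\kappa,\qquad k\ge1.$$

Each component of $x_{k+1}$ equals $rd(s)$, where $s$ is the exact result of the last addition. In the two algorithms, respectively,

$$(2.5)\quad s=x_{k-1}+\omega_k(1+\delta)(z_k-x_{k-1}),$$

$$(2.6)\quad s=x_k+(\omega_k-1)(1+\delta')(x_k-x_{k-1})-\omega_k(1+\delta'')r_k/c.$$

Each perturbation factor collects at most two coefficient errors and four roundings. By (2.3), $|\delta|,|\delta'|,|\delta''|\le1/(4\kappa)$. By (2.4), the three perturbed coefficients can therefore be written as

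$$(2.7)\quad 2-\theta,\quad 1-\theta',\quad 2-\theta'',\qquad\text{with }|\theta|,|\theta'|,|\theta''|\le\eta.$$

## 3. REVERSIBILITY OF THE COMPUTED ITERATION

In this section $\eta$ is any number in $(0,1/10]$. For $x,z\in F$, we call $x'$ a *relaxation of $x$ about $z$* if

$$x'=rd\big(x+(2-\theta)(z-x)\big)\quad\text{for some }|\theta|\le\eta.$$

A number in a binade of spacing $u$ is called *inner* if its distance from both ends is at least $2u/\eta$.

**Lemma 3.1**

Let $x'$ be inner in a binade of spacing $u$. Suppose that $x'$ is a relaxation of $x$ about $z$ and that $|x'-x|\le(1/\eta-5)u$. If $x'$ is a relaxation of any $y\in F$ about $z$, then $y=2z-x'$. In particular $y=x$. ■

**Proof**

Let $x'=rd(s)$ with $s=x+(2-\theta)(z-x)$. Then $|s-x'|\le u/2$ and

$$s-z=\frac{1-\theta}{2-\theta}(s-x),\qquad 0<\frac{1-\theta}{2-\theta}\le\frac12+\frac\eta4.$$

Consequently

$$\frac{|x'-z|}u\le\frac12+\Big(\frac12+\frac\eta4\Big)\Big(\frac1\eta-\frac92\Big)<\frac1{2\eta}-1.$$

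So $z$ lies in the same binade, and $x'-z=ju$ for an integer $j$ with $|j|<1/(2\eta)-1$. The number $y^*=2z-x'=x'-2ju$ belongs to $F$, and its neighbors in $F$ are $y^*\pm u$.

Now let $x'=rd(s')$ with $s'=y+(2-\theta')(z-y)$ and $|\theta'|\le\eta$. Then

$$(1-\theta')(y^*-y)=(s'-x')+\theta'ju.$$

The right side has modulus at most $(1/2+\eta|j|)u<(1-\eta)u$. Hence $|y^*-y|<u$, which forces $y=y^*$. ■

Note that $y$ was not assumed to be close to $x'$. The uniqueness holds in all of $F$.

**Lemma 3.2**

Let $s_0,s_1,\dots$ take finitely many values. Suppose that for all large $m$ and all $l\ge1$, the equality $s_l=s_m$ implies $s_{l-1}=s_{m-1}$. Then the whole sequence, starting with $s_0$, is periodic. ■

**Proof**

Let $C$ be the set of values taken infinitely often. Then $s_m\in C$ for large $m$. By hypothesis, each $s\in C$ has the same predecessor $P(s)$ at all of its occurrences with positive index, and $P(s)\in C$.

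Each element of $C$ is followed somewhere by an element of $C$. Thus $P$ maps the finite set $C$ onto itself and is a permutation. Downward induction gives $s_l\in C$ for all $l\ge0$. Therefore $s_{l+1}=P^{-1}(s_l)$ for all $l\ge0$. ■

Fix arbitrary functions $\varphi_i:F^{N-1}\to F$, $1\le i\le N$. A *sweep* changes $w\in F^N$ as follows. For $i=1,\dots,N$ in turn, it evaluates $z=\varphi_i$ at the current values of the components other than $w_i$, and replaces $w_i$ by a relaxation of $w_i$ about $z$. The value of $\theta$ may differ in every relaxation.

**Theorem 3.1**

Let $w^0,w^1,\dots$ be produced by successive sweeps. Suppose that for all large $m$ and every $i$, the component $w_i^m$ is inner in a fixed binade of spacing $u_i$, and

$$|w_i^{m+1}-w_i^m|\le(1/\eta-5)u_i.$$

Then the sequence is periodic starting with $w^0$. ■

**Proof**

The sequence takes finitely many values. Let $m$ be large and let $w^l=w^m$ with $l\ge1$. We prove $w_i^{l-1}=w_i^{m-1}$ for $i=N,N-1,\dots,1$.

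Suppose this is known for all indices above $i$. In the two sweeps, $\varphi_i$ is evaluated at the new components with index below $i$ and the old components with index above $i$. These agree, so both sweeps use the same $z$. Lemma 3.1, with $x=w_i^{m-1}$ and $y=w_i^{l-1}$, gives the claim for $i$.

Lemma 3.2 now completes the proof. ■

## 4. ACCURACY OF THE EXTRAPOLATION FORM

We need a discrete version of Landau's inequality between a function and its first two derivatives.

**Lemma 4.1**

Let $\{f_k\}$ be a bounded sequence in a normed space. Let $E$, $V$ and $Q$ be the upper limits of the norms of $f_k$, $f_{k+1}-f_k$ and $f_{k+1}-2f_k+f_{k-1}$. Then $V^2\le4EQ$. ■

**Proof**

Write $f_{k+m}-f_k$ as a sum of $m$ differences and compare each with the first. This gives

$$mV\le2E+m(m-1)Q/2\qquad\text{for all }m\ge1.$$

If $Q=0$, then $V=0$. If $Q,V>0$, take $m=\lceil V/Q\rceil$. Then $(m-1)Q\le V$, so $4E\ge mV\ge V^2/Q$. ■

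For Algorithm 2.1 put

$$R=\limsup_k|\Phi(x_k)-x_k|_u.$$

For the intended $\Phi$, the vector $\Phi(x_k)-x_k$ equals $-(Ax_k+g)/c$ up to the error of one evaluation.

**Theorem 4.1**

Assume (2.3). Let $\{x_k\}$ be computed by Algorithm 2.1 with any $\Phi$ and any $x_0\in F^n$.

(i) If $\ell(\alpha)\ge\sqrt\kappa$, then

$$(4.1)\quad E\ge\min\{|e_0|_u,\ \sqrt\kappa/8-5/2\}.$$

(ii) If $\ell(\alpha)\ge\kappa$ and $E<|e_0|_u$, then

$$(4.2)\quad E\,(2R+1)\ge\kappa/1024.\qquad ■$$

**Proof**

By (2.5) and (2.7), the vectors $w^m=(x_{2m},x_{2m+1})\in F^{2n}$ are produced by successive sweeps. Indeed, each half is relaxed about the value of $\Phi$ at the other half. If $E<|e_0|_u$, this sequence is not periodic starting with $w^0$.

Suppose (4.1) fails. Since $2/\eta=\sqrt\kappa/2$, all components of $x_k$ are inner for large $k$. Also

$$|x_{k+2}-x_k|_u<\sqrt\kappa/4-5=1/\eta-5$$

for large $k$. Theorem 3.1 gives a contradiction, which proves (i).

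For (ii) we may assume $E<\kappa/1024$. Again all components are eventually inner. Let $V$ and $Q$ be as in Lemma 4.1 for $\{e_k\}$ and the norm $|\cdot|_u$. Theorem 3.1 gives $2V\ge1/\eta-5\ge1/(2\eta)$.

For large $k$, in each component,

$$x_{k+1}-x_{k-1}=(2-\theta)(z_k-x_{k-1})+\varepsilon,\qquad |\varepsilon|\le u_i/2.$$

Therefore $\limsup_k|z_k-x_{k-1}|_u\le(2V+1/2)/1.9\le2V$. The same identity can be written as

$$x_{k+1}-2x_k+x_{k-1}=2(z_k-x_k)-\theta(z_k-x_{k-1})+\varepsilon.$$

Hence $Q\le2R+2\eta V+1/2$, and Lemma 4.1 yields

$$4E\ge\frac{V^2}{2R+2\eta V+1/2}.$$

The right side increases with $V$. Substituting $V=1/(4\eta)$ and $\eta^2=16/\kappa$ gives (4.2). ■

By (2.1), under the hypotheses of (ii) the limiting normwise relative error is at least of order $\sigma\zeta\sqrt\kappa$. If $R$ is bounded independently of $\kappa$, it is at least of order $\sigma\zeta\kappa$.

We now show that both estimates are sharp. Take

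$$A=\operatorname{diag}(a,\lambda,b),\qquad \alpha=(\tfrac32,\tfrac32,\tfrac32),\qquad x_0=(\tfrac32,\tfrac{13}8,\tfrac32).$$

Let $\Phi$ be correctly rounded, and let $\zeta$ be small for the given $\kappa$. The first and third components remain exact. In the next two examples $e_k$ denotes the error of the second component in units of $u=2\zeta$.

**Example 4.1**

Let $\lambda=c$. Then $z_k=\alpha$, and the odd iterates are exact. For even $k$, the error $e_{k+2}$ is an integer nearest to $-(1-\theta)e_k$. By (2.4), $\theta>0$, so $|e_k|$ does not increase along the even indices. It decreases whenever $\theta|e_k|>1/2$.

For large $k$ we have $\theta\ge1-\rho^2-1/\kappa\ge4/\sqrt\kappa-9/\kappa$. Hence $E\le\sqrt\kappa/8+1$, and the constant $1/8$ in (4.1) is best possible. ■

**Example 4.2**

Let $2a\le\lambda\le b/2$ and $\cos\psi=(b+a-2\lambda)/(b-a)$. Then $\sin^2\psi\ge\lambda/b$. While the iterates stay in $[1,2]$, step $j$ differs from the exact step by $\xi_j$ units, where $|\xi_j|\le C$. Here $C$ denotes constants depending only on $K_0$. The Chebyshev recurrence gives

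$$t_ke_k=e_0\cos k\psi+\sum_{j=0}^{k-1}t_{j+1}\frac{\sin(k-j)\psi}{\sin\psi}\,\xi_j.$$

Since $t_{j+1}/t_k\le2\rho^{k-1-j}$, the sum contributes at most $C\sqrt{\kappa b/\lambda}$ to $e_k$. For small $\zeta$ the iterates therefore do stay in $[1,2]$, by induction. With $T=\sqrt{\lambda/a}$ we get

$$E\le C\kappa/T,\qquad R\le(\lambda/c)E+1/2\le CT.$$

Thus (4.2) is sharp in order throughout the range $\sqrt2\le T\le\sqrt{\kappa/2}$. The case $\lambda=2a$ also shows that no lower bound on $R$ alone can grow with $\kappa$ for all runs. ■

## 5. WELL-BEHAVIOR OF THE CYCLIC CHEBYSHEV METHOD AND SOR

For these two methods we can bound the residual alone. Let $A=I+L+L^T>0$, with $L$ strictly lower triangular. A step from $x_k$ to $x_{k+1}$ performs, for $i=1,\dots,n$,

$$(5.1)\quad z:=fl\Big(-g_i-\sum_{j\ne i}a_{ij}x_j\Big),\qquad x_i:=rd\big(x_i+rd(\omega\,rd(z-x_i))\big).$$

**Case I.** In SOR, $\omega\in F$ is constant. We assume $5\zeta\le2-\omega\le1/20$. Then (5.1) is a sweep with $\eta=2-\omega+5\zeta$.

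**Case II.** In the cyclic Chebyshev method of Golub and Varga (1961), $A$ has a red-black ordering and $c=1$. The red unknowns use $\omega_1,\omega_3,\dots$ in successive steps, and the black unknowns use $\omega_2,\omega_4,\dots$. We let $x_0$ be the vector after the initial unrelaxed half step. Under (2.3), each step is a sweep with $\eta=4/\sqrt\kappa$. In this case $\omega$ will denote the limit $1+\rho^2$.

In both cases $\eta\le1/10$ and $\eta\le2(2-\omega)$. Let $M=I/\omega+L$, and define the local errors $\xi_k$ by

$$(5.2)\quad M(x_{k+1}-x_k)=-(Ax_k+g)+\xi_k,\qquad \xi=\limsup_k\|\xi_k\|_\infty.$$

**Theorem 5.1**

In either case suppose that $\ell(\alpha)>E+2/\eta$ and $E<|e_0|_u$. Then

$$(5.3)\quad \frac{\zeta\sigma\|\alpha\|_\infty}{4\mu(2-\omega)}-\xi\ \le\ \limsup_k\|Ax_k+g\|_\infty\ \le\ \Big(1+\frac{4n(2n+1)\|A\|_\infty}{2-\omega}\Big)\xi,$$

where $\mu=\|M^{-1}\|_\infty\le4n$. For a red-black ordering, also $\mu\le4\|A\|_\infty$. ■

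**Proof**

The components are eventually inner, and the sequence is not periodic starting with $x_0$. By Theorem 3.1, for infinitely many $k$,

$$|x_{k+1}-x_k|_u>\frac1\eta-5\ge\frac1{4(2-\omega)}.$$

The left inequality follows from (2.1) and (5.2).

Next, $M+M^T=A+(2/\omega-1)I>0$. Hence $M^{-1}+M^{-T}$ is positive definite, with diagonal entries $2\omega$. Since $M^{-1}$ is triangular, all its entries have modulus at most $2\omega$, and $\mu\le4n$. For a red-black ordering $L^2=0$, so $M^{-1}=\omega I-\omega^2L$ and $\mu\le4\|A\|_\infty$.

For the right inequality let $G=I-M^{-1}A$. Its spectral radius is less than one, because $A>0$ and $0<\omega<2$ (see Young (1971)). From (5.2),

$$x_{k+1}-x_k=(G-I)G^ke_0+\sum_{j=0}^kH_j\xi_{k-j},\qquad H(z)=\sum_{j\ge0}H_jz^{-j}=\Big(M+\frac A{z-1}\Big)^{-1}.$$

If $|z|=1$ and $z\ne1$, then $\operatorname{Re}\,(z-1)^{-1}=-1/2$. The Hermitian part of $H(z)^{-1}$ is therefore $(1/\omega-1/2)I$, and $\|H(z)\|_2\le4/(2-\omega)$.

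We use the following result of Boyd and Doyle (1987). If $h(z)=\sum_{j\ge0}h_jz^{-j}$ is a scalar rational function of degree at most $n$ with all poles in $|z|<1$, then

$$\sum_j|h_j|\le(2n+1)\max_{|z|=1}|h(z)|.$$

Applying it to every entry of $H$ gives

$$\limsup_k\|x_{k+1}-x_k\|_\infty\le\frac{4n(2n+1)}{2-\omega}\,\xi.$$

Now use (5.2) and $\|M\|_\infty\le\|A\|_\infty$. ■

**Corollary 5.1**

Under the hypotheses of Theorem 5.1, let the sum in (5.1) be evaluated by the standard algorithm, in any fixed order. Then

$$(5.4)\quad \zeta\Big(\frac\sigma{16n^2(2-\omega)}-K\Big)\le\limsup_k\frac{\|Ax_k+g\|_\infty}{\|A\|_\infty\|\alpha\|_\infty}\le\frac{13n^3K\zeta}{2-\omega},$$

where $K$ depends only on $K_0$ and the largest number of nonzero entries in a row. If the ordering is red-black and $\|A\|_\infty\le2$, then $16n^2$ may be replaced by $64$. ■

**Proof**

For large $k$ we have $|x_{k,i}|\le2|\alpha_i|$. The local error has three sources: the evaluation of $z$, the deviation of the effective factor $2-\theta$ from $\omega$, and the last rounding. The first is bounded by the standard estimate for an inner product. The other two contribute $O((K_0+1)\zeta|\alpha_i|)$ in the limit. Thus $\xi\le K\zeta\|A\|_\infty\|\alpha\|_\infty$. Insert this and $\|A\|_\infty\le n$ into (5.3). ■

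For fixed $n$ and $\sigma$, every run covered by the corollary has backward error of exact order $\zeta/(2-\omega)$ as $\omega\to2$. In Case II this is $\zeta\sqrt\kappa$. For the red-black Poisson problem with mesh size $h$ and optimal parameters, the lower bound has leading term of order $\sigma\zeta/h$, with constants independent of $n$.

## 6. ACCURACY OF THE RESIDUAL FORM

Algorithm 2.2 does not store $z_k$, so Lemma 3.1 does not apply. We use instead the fact that computed residuals take few distinct values near zero. Again $\eta=4/\sqrt\kappa$, and (2.3) is assumed.

**Lemma 6.1**

Consider one component of Algorithm 2.2 at a step $l\ge1$. Let $x_l$ and $x_{l+1}$ be inner in a binade of spacing $u$. Put

$$j=\frac{x_{l+1}-x_l}u,\qquad y=\frac{r_l}{cu},\qquad \nu=\operatorname{dist}(2y,\mathbb Z+\tfrac12).$$

If $|j|+3|y|+2\le\nu/\eta$, then $x_{l-1}=x_l-(j+m)u$, where $m$ is the integer nearest to $2y$. ■

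**Proof**

Let $d=(x_l-x_{l-1})/u$. With $\theta'$ and $\theta''$ from (2.7),

$$(1-\theta')(d-j-m)=\big[(1-\theta')d-(2-\theta'')y-j\big]+(2y-m)-\theta''y+\theta'(j+m).$$

By (2.6), the bracket has modulus at most $1/2$. Also $|2y-m|=1/2-\nu$ and $|j+m|\le|j|+2|y|+1/2$. The right side thus has modulus at most

$$1-\nu+\eta(|j|+3|y|+1/2)<1-\eta.$$

Hence $x_{l-1}$ differs from $x_l-(j+m)u$ by less than $u$. Since $|j+m|<1/(2\eta)$, the latter number is an element of $F$ in the interior of the binade. The two numbers are therefore equal. ■

For a run of Algorithm 2.2 define

$$V=\limsup_k|x_{k+1}-x_k|_u,\qquad R=\limsup_k|r_k/c|_u,$$

$$\nu_*=\liminf_k\ \min_i\ \operatorname{dist}\Big(\frac{2r_{k,i}}{cu_i},\ \mathbb Z+\tfrac12\Big).$$

**Theorem 6.1**

If $\ell(\alpha)>E+2/\eta$ and $E<|e_0|_u$, then

$$(6.1)\quad V+3R+2>\nu_*\sqrt\kappa/4.\qquad ■$$

**Proof**

The pairs $s_k=(x_k,x_{k+1})$ take finitely many values, and $r_k$ is a function of $x_k$. So the three limits above are valid bounds for all large $k$.

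If (6.1) fails, Lemma 6.1 applies to every component at every step $l\ge1$ for which $s_l$ equals a late pair. It determines $x_{l-1}$ from $s_l$. By Lemma 3.2, $x_0$ recurs infinitely often, contrary to $E<|e_0|_u$. ■

**Corollary 6.1**

Let $A$ be the discrete Dirichlet Laplacian on a rectangular grid of odd dimension $D$, with entries $2D$ and $-1$. Let $a+b=4D$, as holds for the extreme eigenvalues. Suppose that all $\alpha_i\in(1,2)$, that all $g_i$ are multiples of $u=2\zeta$, and that $r$ is evaluated by the standard algorithm. Under the hypotheses of Theorem 6.1,

$$E\ge\frac{\sqrt\kappa}{64D}-K,$$

where $K$ depends only on $D$. ■

The condition on $g$ holds for the Laplace equation with boundary values in $F\cap[1,2]$.

**Proof**

Sums, integer multiples and roundings of multiples of $u$ are multiples of $u$. Hence $2r_{k,i}/(cu)\in\mathbb Z/D$ for large $k$. Since $D$ is odd, $\nu_*\ge1/(2D)$. Moreover $V\le2E$ and $R\le2E+K'$, where $K'=K'(D)$ accounts for the rounding errors in $r$. Apply (6.1). ■

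For a general matrix, $\nu_*$ is not small for most values of $c$.

**Corollary 6.2**

Let $g\in F^n$ have nonzero components. Let $r(x)=rd(Y(x)+g)$, where $Y:F^n\to F^n$ is any routine for the product $Ax$. Fix $c_0>0$, $R_0\ge1$ and $0<\varepsilon<1$, and put

$$\gamma=\min_i\frac{u(g_i)}{2u_i},\qquad \chi=\min(1,\gamma/c_0).$$

There is a set $X\subset[c_0,2c_0]$ of measure at most $\varepsilon c_0$, depending only on $\gamma,c_0,R_0,\varepsilon$, with the following property. Suppose $c\in[c_0,2c_0]\setminus X$ and $2560R_0^2\le\varepsilon\chi\sqrt\kappa$. Then every run satisfying the hypotheses of Theorem 6.1 has

$$(6.2)\quad R>R_0\qquad\text{or}\qquad E\ge2^{-22}(\varepsilon\chi)^2\kappa/R_0^3.\qquad ■$$

**Proof**

First, $r_i(x)$ is always a multiple of $u(g_i)/2$. If $|Y_i|\ge|g_i|/2$, both summands are such multiples. Otherwise $|Y_i+g_i|>|g_i|/2$, and rounding produces such a multiple. Since all spacings are powers of two, $r_i/u_i\in\gamma\mathbb Z$.

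If $R\le R_0$, then for large $k$ each number $2r_{k,i}/(cu_i)$ has the form $\pm2j\gamma/c$, with an integer $0\le j\le2c_0R_0/\gamma$. Let $\nu_0=\varepsilon\chi/(64R_0)$. Let $X$ consist of those $c$ for which some number of this form is within $\nu_0$ of $\mathbb Z+1/2$.

The value $j=0$ contributes nothing to $X$. For $j\ge1$, the variable $v=2j\gamma/c$ ranges over $[W/2,W]$, where $W=2j\gamma/c_0$. There is no contribution if $W<1/4$. Otherwise at most $W+3/4\le4W$ half-integers are relevant, and $|dc/dv|\le4c_0/W$. So each $j$ contributes measure at most $32\nu_0c_0$, and the total is at most $\varepsilon c_0$.

Let $c\notin X$ and $R\le R_0$, so that $\nu_*\ge\nu_0$. Put

$$V_0=\frac{\varepsilon\chi\sqrt\kappa}{512R_0}\ge5R_0.$$

Theorem 6.1 gives $V>2V_0-5R_0\ge V_0$. By (2.6), the second differences satisfy $Q\le\eta V+2.1R_0+1/2$. Lemma 4.1 and monotonicity in $V$ now give

$$E\ge\frac{V_0^2}{4(\eta V_0+2.6R_0)}\ge\frac{V_0^2}{12R_0},$$

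which implies (6.2). ■

Note that $\gamma>\frac14\min_i|g_i/\alpha_i|$. For fixed $\varepsilon$, $\chi$ and $R_0$, (6.2) again says that a well-behaved run has $E$ at least of order $\kappa$. Taking $R_0$ as large as allowed shows that $\max(E,R)$ is at least of order $\kappa^{1/4}$. We do not know whether the exponent $1/4$ is best possible.

In one space dimension we can also say how often the error is large.

**Theorem 6.2**

Let $A=\operatorname{tridiag}(-1,2,-1)$ have order $n$, and let $a+b=4$. Suppose that all $\alpha_i\in(1,2)$, that $\ell(\alpha)\ge\sqrt\kappa$, and that all $g_i$ are multiples of $u=2\zeta$. Let $r(x)=rd(Ax+g)$ be correctly rounded, and put $T=\sqrt\kappa/64-1/4$.

If $|e_0|_u>T$, then among *any* $2n+4$ consecutive iterates of Algorithm 2.2 there is one with $|e_k|_u>T$. ■

**Proof**

Call $s_l=(x_l,x_{l+1})$ small if $|e_l|_u\le T$ and $|e_{l+1}|_u\le T$. For a small pair the residual $r_l$ is exact. In the notation of Lemma 6.1, $2y$ is an integer and $|j|,|y|\le2T$. Since $8T+2=1/(2\eta)$, the lemma applies and gives

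$$(6.3)\quad e_{l-1}=(2I-A)e_l-e_{l+1}\qquad\text{whenever }l\ge1\text{ and }s_l\text{ is small}.$$

The eigenvalues of $2I-A$ are $2\cos(i\pi/(n+1))$, $1\le i\le n$. So every solution of this recurrence has period $2n+2$.

Suppose that $s_k,\dots,s_{k+2n+2}$ are all small. Then $s_k=s_{k+2n+2}$. If $k\ge1$, (6.3) gives $s_{k-1}=s_{k+2n+1}$, so $s_{k-1}$ is small too. Repeating the argument shows that $s_0$ is small, a contradiction. ■

When $a$ and $b$ are the extreme eigenvalues, this window has length about $\pi\sqrt\kappa$.

We finally show that the order $\zeta\kappa$ in the estimates (5.10) and (6.6) of Woźniakowski (1975) is attained.

**Theorem 6.3**

Let $b=1$, let $a$ be a power of two, and take $A=\operatorname{diag}(a,1)$ and $\alpha=(3/2,3/2)$. Run Algorithm 2.2 with the standard residual from any $x_0\in F^2$. Then, for $i=1,2$,

$$\limsup_k|x_{k,i}-\alpha_i|\ge\min\{|x_{0,i}-\alpha_i|,\ \zeta\kappa/500\}.\qquad ■$$

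For example, if $x_0=0$, the limiting relative error and backward error in the maximum norm are both at least $\zeta\kappa/750$. The residual is computed exactly near $\alpha$, so extra precision in its evaluation does not help.

**Proof**

The two components are independent. Let $u=2\zeta$. Put $f_k=(x_{k,1}-\alpha_1)/u$ for the first and $f_k=(-1)^k(x_{k,2}-\alpha_2)/u$ for the second. Let $v_k=f_k-f_{k-1}$. Suppose that $\limsup_k|f_k|<\kappa/1000$. It is enough to show that $f_0$ recurs infinitely often.

Consider any $l\ge1$ with $|f_l|,|f_{l+1}|<\kappa/1000$. The residual at this step is exact. By (2.6), $f_{l+1}$ is an integer nearest to $\beta f_l-(1-\theta')f_{l-1}$, where

$$\Big|\beta-\omega_l\frac{\kappa-1}{\kappa+1}\Big|\le\frac5{4\kappa},\qquad |(1-\theta')-(\omega_l-1)|\le\frac1{4\kappa}.$$

Thus $|\beta-2+\theta'|\le6/\kappa$, and

$$(6.4)\quad |v_{l+1}-(1-\theta')v_l|\le\tfrac12+6|f_l|/\kappa\le0.51.$$

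Let $V=\limsup_k|v_k|$. By (6.4) and Lemma 4.1,

$$\limsup_k|f_k|\ge\frac{V^2}{4(\eta V+0.51)}.$$

If $V\ge1/(4\eta)$, the right side exceeds $\kappa/1000$. Hence $V<1/(4\eta)$.

Now let $(f_l,f_{l+1})$, $l\ge1$, be any occurrence of a pair which occurs infinitely often. From (6.4),

$$(1-\eta)|v_l-v_{l+1}|\le0.51+\eta|v_{l+1}|\le0.76<1-\eta.$$

So $f_{l-1}$ differs by less than one from the integer $2f_l-f_{l+1}$. The corresponding iterate then lies in $[1,2]$, so $f_{l-1}$ is an integer and equals $2f_l-f_{l+1}$. Lemma 3.2 completes the proof. ■

## 7. A WELL-BEHAVED MODIFICATION

Iterative refinement is a known way to obtain well-behavior (Jankowski and Woźniakowski (1977)). Section 3 suggests another: restore the damping which rounding removes. The idea is that of magnitude truncation in wave digital filters (Fettweis and Meerkötter (1975)) and of dry friction in inertial optimization methods (Adly and Attouch (2020)).

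**Algorithm 7.1**

Proceed as in Algorithm 2.1, with thresholds $\tau_k>0$. In each component compute $d=rd(z_k-x_{k-1})$. If $|d|\le5\tau_k$, set $x_{k+1}:=x_{k-1}$. Otherwise set

$$(7.1)\quad x_{k+1}:=x_{k-1}+\omega_k(d-3\tau_k\operatorname{sign}d).$$

Let $B=I-A/c$. The exact counterpart of the vector $d$ is $y_k=Be_k-e_{k-1}$.

**Theorem 7.1**

Let $A=A^T$ have its spectrum in $(0,b]$. Suppose that $\inf_k\tau_k>0$ and $\tau=\limsup_k\tau_k<\infty$. Suppose also that, in each component, $\tau_k$ bounds both $|d-y_k|$ and the total error in evaluating (7.1). Then

(i) step $k$ differs from (2.2) by at most $12\tau_k$ in each component;

(ii) for all large $k$ we have $x_{k+1}=x_{k-1}$, and $\bar x=(x_k+x_{k+1})/2$ satisfies $\|A\bar x+g\|_\infty\le6c\tau$. ■

**Proof**

Let $s$ be a component of $x_{k+1}-x_{k-1}$, and let $y$ be the same component of $y_k$. If $|d|\le5\tau_k$, then $s=0$ and $|y|\le6\tau_k$. Otherwise $|s-\omega_ky|\le9\tau_k$. This proves (i).

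Since $\|B\|_2\le1$, the quantity

$$J_k=\|e_k\|_2^2+\|e_{k+1}\|_2^2-2e_{k+1}^TBe_k$$

is nonnegative. The difference $J_{k-1}-J_k$ is the sum over the components of $s(2y-s)$.

If $d>5\tau_k$, then $1\le\omega_k\le2$ gives $\tau_k\le s\le2y-3\tau_k$. Hence $s(2y-s)\ge3\tau_k^2$. The case $d<-5\tau_k$ is symmetric. Therefore (7.1) is used only finitely many times.

Afterwards $\{x_k\}$ has period two and $\|y_k\|_\infty\le6\tau$. The identity $y_k+y_{k+1}=-(2/c)(A\bar x+g)$ proves (ii). ■

For the standard $\Phi$ and $g\ne0$ one can take

$$\tau_k=K\zeta\big(\|x_k\|_\infty+\|x_{k-1}\|_\infty+\|g\|_\infty/c\big),$$

with $K$ depending on $n$ and $K_0$. By (i), the modification is then a perturbation of rounding size. If $[a,b]$ contains the spectrum and $\zeta\kappa$ is small enough, Corollary 3.1 of Woźniakowski (1975) gives convergence at the Chebyshev rate down to an error of order $\zeta\kappa\|\alpha\|$. In particular $\tau$ is of order $\zeta\|\alpha\|$. By (ii), $\bar x$ is then well-behaved when $b$ is of order $\|A\|$. We have not proved that the final state in (ii) is reached at the Chebyshev rate.

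## REFERENCES

S. Adly and H. Attouch (2020) "Finite Convergence of Proximal-Gradient Inertial Algorithms Combining Dry Friction with Hessian-Driven Damping," SIAM J. Optim. 30.

S. Boyd and J. Doyle (1987) "Comparison of Peak and RMS Gains for Discrete-Time Systems," Systems Control Lett. 9, 1-6.

T. A. C. M. Claasen, W. F. G. Mecklenbräuker and J. B. H. Peek (1973) "Some Remarks on the Classification of Limit Cycles in Digital Filters," Philips Res. Rep. 28.

A. Fettweis and K. Meerkötter (1975) "Suppression of Parasitic Oscillations in Wave Digital Filters," IEEE Trans. Circuits and Systems 22.

G. H. Golub (1962) "Bounds for the Round-off Errors in the Richardson Second Order Method," BIT 2.

G. H. Golub and R. S. Varga (1961) "Chebyshev Semi-iterative Methods, Successive Overrelaxation Iterative Methods, and Second Order Richardson Iterative Methods," Parts I and II, Numer. Math. 3, 147-168.

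M. H. Gutknecht and S. Röllin (2002) "The Chebyshev Iteration Revisited," Parallel Computing 28.

N. J. Higham and P. A. Knight (1993) "Componentwise Error Analysis for Stationary Iterative Methods," in Linear Algebra, Markov Chains, and Queueing Models, Springer, New York.

L. B. Jackson (1969) "An Analysis of Limit Cycles Due to Multiplication Rounding in Recursive Digital (Sub)Filters," Proc. 7th Allerton Conf. on Circuit and System Theory.

M. Jankowski and H. Woźniakowski (1977) "Iterative Refinement Implies Numerical Stability," BIT 17, 303-311.

D. Levesque and L. Verlet (1993) "Molecular Dynamics and Time Reversibility," J. Statist. Phys. 72.

M. S. Lynn (1964) "On the Round-off Error in the Method of Successive Over-Relaxation," Math. Comp. 18.

M. Sinha (2026) "Finite-Precision Symmetric Krylov Methods: Exact Rounding Examples, Block Paige Identities, and a Variable-Block Lanczos Model," arXiv:2609.08066.

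H. Woźniakowski (1975) Numerical Stability of the Chebyshev Method for the Solution of Large Linear Systems, Department of Computer Science Report, Carnegie-Mellon University. Also in Numer. Math. 28, 1977. Statement and equation numbers cited here refer to the report.

H. Woźniakowski (1978) "Round-off Error Analysis of Iterations for Large Linear Systems," Numer. Math. 30, 301-314.

D. Young (1971) Iterative Solution of Large Linear Systems, Academic Press, New York.
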